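\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{A Short Proof of the Wang--Tayebi Theorem on Synergistic Hybrid Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Tayebi proved that a synergistic feedback quadruple makes a compact set globally asymptotically stable for an affine nonlinear system, provided that the closed-loop vector field is tangent to the closed state space. This note gives a short proof of their theorem that needs nothing beyond elementary analysis and the Arzel\`a--Ascoli theorem. The idea is to look at a thin band around a positive level of the Lyapunov function. The band has no room for a jump, and the synergy condition prevents a long flow in it. No invariance principle, hybrid well-posedness result or set-valued analysis is used. Continuous dynamics and a continuously differentiable Lyapunov function suffice, and the same lemma shows that convergence is uniform on sub-level sets.
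\end{abstract}

\section{Introduction}
This note concerns global asymptotic stability (GAS) of affine nonlinear systems under hybrid feedback. On many state spaces, the rotation group among them, topology rules out global stabilization of a point by continuous feedback \cite{bhat}. \emph{Synergistic hybrid feedback} \cite{mst1,mst2} gets around the obstruction by resetting a controller variable whenever this lowers a Lyapunov function $V$ by a prescribed margin $\delta$. In the versions of Casau, Sanfelice and Silvestre \cite{css} and of Wang and Tayebi \cite{wt}, that variable may also move between resets. The main result of the latter paper, \cite[Theorem~1]{wt}, derives GAS of a compact set from a synergistic feedback quadruple and a tangency condition.

The proofs of such results known to us rely on the general theory of hybrid systems \cite{gst}. In \cite{wt}, one verifies the hybrid basic conditions, including outer semicontinuity of the jump map. One then applies the hybrid invariance principle \cite[Theorem~8.2]{gst}, \cite{sgt} to obtain convergence, and \cite[Proposition~6.10]{gst} to obtain completeness. That invariance principle rests in turn on graphical convergence of hybrid arcs and on the invariance of their limit sets. The recent work \cite{jos} also treats a synergistic controller through a hybrid invariance principle, developed there for manifolds.

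We show that this theory can be dispensed with. The contributions are the following:
\begin{itemize}
\item[1)] We prove \cite[Theorem~1]{wt} in full, from the observation that a solution can remain near a positive level of $V$ only for a bounded time (Lemma~\ref{lem:band}). Jumps are excluded before any limit is taken, so only limits of ordinary curves occur.
\item[2)] The proof asks only for continuous dynamics and $V\in C^1$. Under the same hypotheses, it also gives uniform convergence on sub-level sets of $V$ (Corollary~\ref{cor:uniform}), a fact usually obtained from the further theory in \cite[Chapter~7]{gst}.
\end{itemize}

The ingredients have classical sources, and what is offered here is their arrangement into a direct proof. The use of a hysteresis margin to stop switching goes back at least to Morse, Mayne and Goodwin \cite{mmg}. Passing to a limiting trajectory on which $V$ is constant is the idea of Barbashin, Krasovskii and LaSalle \cite{kras,lasalle}. Working one level at a time is modeled on the deformation lemma of critical point theory \cite{rab}. Completeness follows the usual flow-or-jump continuation argument \cite{gst} and needs Nagumo's existence theorem \cite{nagumo}. We include a proof of the latter, by the proximal aiming method of \cite[Chapter~4]{clsw}, so that no step is left to a citation.

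Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states and proves the theorem, and the Appendix proves Nagumo's theorem.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations and Definitions}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $|\xi|_S$ for the distance from $\xi$ to a set $S$. The \emph{tangent cone} to a closed set $S$ at $p\in S$ is
\[
\mathsf{T}_S(p):=\Big\{v:\ \liminf_{s\downarrow0}\frac{|p+sv|_S}{s}=0\Big\}.
\]
The \emph{Arzel\`a--Ascoli theorem} is used in this form. Let $I_1\subseteq I_2\subseteq\cdots$ be compact intervals, and let $y_k:I_k\to\R^N$ be uniformly bounded and Lipschitz with a common constant. Then a subsequence converges, uniformly on each of these intervals, to a continuous function on their union.

\subsection{Hybrid Systems Framework}
We borrow only definitions from \cite{gst}. Let $\cF,\cJ\subseteq\R^N$ be closed, and consider
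\begin{equation}\label{eq:H}
\begin{cases}
\dot z=F(z), & z\in\cF,\\
z^+\in G(z), & z\in\cJ.
\end{cases}
\end{equation}
A \emph{solution} $z$ starts in $\cF\cup\cJ$. Its domain $\dom z$ is a finite or infinite union of sets $[t_j,t_{j+1}]\times\{j\}$ with $0=t_0\le t_1\le\cdots$, where the last interval, if there is one, may be right-open or unbounded. On each interval of positive length, $z(\cdot,j)$ is locally absolutely continuous, lies in $\cF$, and satisfies $\dot z=F(z)$ almost everywhere. If $(t,j),(t,j+1)\in\dom z$, then $z(t,j)\in\cJ$ and $z(t,j+1)\in G(z(t,j))$. A piece of a solution, shifted to begin at $(0,0)$, is again a solution.

A solution is \emph{maximal} if it has no proper extension, and \emph{complete} if $t+j$ is unbounded on its domain. A compact set $\cA$ is \emph{GAS} if both of the following hold:
\begin{itemize}
\item for every $\epsilon>0$ there is $\rho>0$ such that all solutions with $|z(0,0)|_\cA\le\rho$ satisfy $|z(t,j)|_\cA\le\epsilon$ on $\dom z$;
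\item every maximal solution is complete, and $|z(t,j)|_\cA\to0$ as $t+j\to\infty$.
\end{itemize}

\subsection{Problem Statement}
Let $\cX\subseteq\R^n$ be closed and nonempty. The plant $\dot x=f(x)+g(x)u$, $x\in\cX$, is driven by $u=\kappa(x,\theta)\in\R^m$, where the switching variable $\theta\in\R^r$ obeys $\dot\theta=\varpi(x,\theta)$ between jumps. With $z=(x,\theta)\in\cZ:=\cX\times\R^r$, the flow map is
\begin{equation}\label{eq:F}
F(z):=\begin{pmatrix}f(x)+g(x)\kappa(x,\theta)\\ \varpi(x,\theta)\end{pmatrix}.
\end{equation}
Throughout, $f,g,\kappa,\varpi$ are continuous, $V:\cZ\to\R_{\ge0}$ is the restriction of a $C^1$ function defined near $\cZ$, and $\Theta\subset\R^r$ is finite and nonempty. This includes the smooth setting of \cite{wt}. Uniqueness of solutions is not assumed. The task is to show that resetting $\theta$ to a minimizer of $V(x,\cdot)$ over $\Theta$, as specified next, makes a nonempty compact set $\cA\subset\cZ$ GAS.

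\section{Hybrid Feedback with GAS Guarantees}\label{sec:main}
\subsection{Synergistic Hybrid Feedback}
Put
\begin{align*}
\mu(x,\theta)&:=V(x,\theta)-\min_{\bar\theta\in\Theta}V(x,\bar\theta),\\
\cE&:=\{z\in\cZ:\langle\nabla V(z),F(z)\rangle=0\},
\end{align*}
and let $\Psi_V$ be the largest subset of $\cE$ that is weakly invariant, forward and backward, for $\dot z=F(z)$. All we need from this definition is that $\Psi_V$ contains the range of every solution $y:\R\to\cE$ of that equation. Such a range is weakly invariant because a time shift of $y$ passes through each of its points.

\begin{defn}[{\cite[Definition~2]{wt}}]\label{def:syn}
We call $(V,\kappa,\varpi,\Theta)$ a \emph{synergistic feedback quadruple} relative to $\cA$ with gap exceeding $\delta>0$ when
\begin{itemize}
\item[C1)] $\{z\in\cZ:V(z)\le b\}$ is compact for every $b\ge0$;
\item[C2)] $V(z)=0$ exactly when $z\in\cA$;
\item[C3)] $\langle\nabla V(z),F(z)\rangle\le0$ for every $z\in\cZ$;
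\item[C4)] $\inf_{z\in\Psi_V\setminus\cA}\mu(z)>\delta$, where $\inf\emptyset=+\infty$.
\end{itemize}
\end{defn}

The \emph{closed-loop system} is \eqref{eq:H}, with $F$ from \eqref{eq:F} and
\begin{equation}\label{eq:data}
\begin{gathered}
\cF:=\{z\in\cZ:\mu(z)\le\delta\},\quad
\cJ:=\{z\in\cZ:\mu(z)\ge\delta\},\\
G(x,\theta):=\{x\}\times\operatorname*{arg\,min}_{\bar\theta\in\Theta}V(x,\bar\theta).
\end{gathered}
\end{equation}
Both sets are closed because $\mu$ is continuous. By C3, $V$ does not increase during flows, and at a jump
\begin{equation}\label{eq:drop}
V(z^+)=V(z)-\mu(z)\le V(z)-\delta.
\end{equation}
Thus $V$ is nonincreasing along every solution. For $c>0$ and an integer $k\ge1$, define the band
\[
\cB_k(c):=\{z\in\cZ:|V(z)-c|<1/k\}.
\]

\begin{lem}\label{lem:band}
Assume C1--C4. For each $c>0$ there is $k$ such that every closed-loop solution that stays in $\cB_k(c)$ has $t+j<2k$ throughout its domain.
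\end{lem}
\begin{proof}
Otherwise, for each integer $k\ge2/\delta$, some solution $z_k$ stays in $\cB_k(c)$ and reaches $t+j\ge2k$. Values of $V$ in this band differ by less than $\delta$, so $z_k$ never jumps, by \eqref{eq:drop}. Hence $y_k(t):=z_k(k+t,0)$ is defined for $|t|\le k$, lies in $\cF\cap\cB_k(c)$, and satisfies
\begin{equation}\label{eq:int}
y_k(t)=y_k(0)+\int_0^tF(y_k(s))\,ds.
\end{equation}
All these curves lie in the compact set $\{V\le c+1\}$, where $F$ is bounded and uniformly continuous. By Arzel\`a--Ascoli, a subsequence converges locally uniformly to a curve $y:\R\to\cF$. In the limit, $V(y)\equiv c$, and \eqref{eq:int} gives $\dot y=F(y)$.

Differentiating $V(y)\equiv c$ shows that $y$ lies in $\cE$, hence in $\Psi_V$. Since $c>0$, we have $y(0)\notin\cA$. Then C4 gives $\mu(y(0))>\delta$, contradicting $y(0)\in\cF$.
\end{proof}

For completeness of solutions we need the classical local existence theorem on a closed set.

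\begin{lem}[Nagumo \cite{nagumo}]\label{lem:nagumo}
Let $S\subseteq\R^N$ be closed, and let $F:S\to\R^N$ be continuous with $F(p)\in\mathsf{T}_S(p)$ for all $p\in S$. For every $z_0\in S$ there are $\tau>0$ and a solution $y:[0,\tau]\to S$ of $\dot y=F(y)$ with $y(0)=z_0$.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

We can now prove the theorem.

\begin{thm}[{\cite[Theorem~1]{wt}}]\label{thm:main}
Let $(V,\kappa,\varpi,\Theta)$ be a synergistic feedback quadruple relative to the compact set $\cA$ with gap exceeding $\delta>0$, and assume that
\begin{equation}\label{eq:tan}
f(x)+g(x)\kappa(x,\theta)\in\mathsf{T}_\cX(x)\quad\text{for all }(x,\theta)\in\cZ.
\end{equation}
Then $\cA$ is GAS for the closed-loop system \eqref{eq:H}--\eqref{eq:data}.
\end{thm}
\begin{proof}
\emph{Stability.} Fix $\epsilon>0$. On the compact set $\{z\in\cZ:V(z)\le1,\ |z|_\cA\ge\epsilon\}$, the function $V$ is positive, so it has a lower bound $a\in(0,1]$ there. Thus
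\begin{equation}\label{eq:small}
V(z)<a\ \Longrightarrow\ |z|_\cA<\epsilon.
\end{equation}
The set $\{V<a\}$ is open in $\cZ$ and contains the compact set $\cA$, so it contains $\{z\in\cZ:|z|_\cA\le\rho\}$ for some $\rho>0$. No solution leaves it, because $V$ is nonincreasing.

\emph{Completeness.} Suppose that a maximal solution $z$ has a bounded domain. Let its last interval have index $J$ and right endpoint $T$. On that interval $z$ stays in a compact sub-level set of $V$, so it has bounded speed and extends continuously to $T$. By maximality, $(T,J)\in\dom z$. Put $p:=z(T,J)$.

If $\mu(p)\ge\delta$, a jump extends $z$. If $\mu(p)<\delta$, apply Lemma~\ref{lem:nagumo} with $S=\cZ$; its hypothesis is \eqref{eq:tan}, as $\mathsf{T}_\cZ(x,\theta)=\mathsf{T}_\cX(x)\times\R^r$. The resulting flow from $p$ keeps $\mu<\delta$ for a short time, so it extends $z$. Both cases contradict maximality.

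\emph{Convergence.} Along a complete solution, $V$ decreases to a limit $c\ge0$. If $c>0$, then for every $k$ a complete tail of the solution stays in $\cB_k(c)$, contrary to Lemma~\ref{lem:band}. Hence $c=0$, and \eqref{eq:small} gives $|z(t,j)|_\cA\to0$.
\end{proof}

\begin{rem}
The jump map enters only through \eqref{eq:drop} and the fact that $G(z)$ is a nonempty subset of $\cZ$ for $z\in\cJ$. This is why its semicontinuity never has to be checked. One could also count the jumps and apply the classical LaSalle principle after the last one. That route needs an $\omega$-limit set, together with its invariance and attractivity. Lemma~\ref{lem:band} needs only one limiting curve.
\end{rem}

\begin{rem}
The smoothing and backstepping results \cite[Theorems~2 and~3]{wt} are obtained there by constructing quadruples for extended systems and repeating the proof of Theorem~\ref{thm:main}. The proof above can replace that last step. We do not revisit the constructions.
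\end{rem}

\subsection{Uniform Convergence}
The following is not needed for Theorem~\ref{thm:main}. It comes from the fact that $k$ in Lemma~\ref{lem:band} does not depend on the solution.

\begin{cor}\label{cor:uniform}
Under the hypotheses of Theorem~\ref{thm:main}, for all $b,\epsilon>0$ there is $T$ such that every solution with $V(z(0,0))\le b$ satisfies $|z(t,j)|_\cA<\epsilon$ whenever $t+j>T$.
\end{cor}
\begin{proof}
Take $a$ as in \eqref{eq:small}. Cover the compact (possibly empty) interval $[a,b]$ by finitely many intervals $(c_i-1/k_i,c_i+1/k_i)$, where $c_i\in[a,b]$ and $k_i$ is given by Lemma~\ref{lem:band}. Suppose that $V(z(t,j))\ge a$. Up to $(t,j)$, the solution lies in the union of the bands $\cB_{k_i}(c_i)$. By monotonicity it never returns to a band that it has left, so $t\le2\sum_ik_i$. Also $j\le b/\delta$ by \eqref{eq:drop}. Hence $T:=b/\delta+2\sum_ik_i$ works.
\end{proof}

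\section{Conclusion}
Under C1--C4, a sufficiently thin band around a positive level of $V$ contains neither a jump nor an arbitrarily long flow. Together with local existence under the tangency condition, this proves the theorem of Wang and Tayebi. The general hybrid theory remains the natural tool for robustness to perturbations, which is not part of that theorem and is not treated here.

\appendix[Proof of Lemma~\ref{lem:nagumo}]
We use proximal aiming \cite[Chapter~4]{clsw}, that is, Euler's method with the field evaluated at a nearest point of $S$. If $p\in S$ is nearest to $\xi\in\R^N$, then for $s>0$
\[
\|\xi-p\|=|\xi|_S\le\|\xi-p-sF(p)\|+|p+sF(p)|_S.
\]
By tangency, the last term is $o(s)$ along some sequence $s\downarrow0$. Squaring, cancelling $\|\xi-p\|^2$ and dividing by $s$ gives, in the limit,
\begin{equation}\label{eq:prox}
\langle\xi-p,F(p)\rangle\le0.
\end{equation}

Let $M>0$ bound $\|F\|$ on the compact set $K:=\{p\in S:\|p-z_0\|\le2\}$. Put $\tau:=1/M$ and, for an integer $k\ge1$, $h:=\tau/k$. Starting from $\xi_0:=z_0$, choose $p_i\in S$ nearest to $\xi_i$ and set $\xi_{i+1}:=\xi_i+hF(p_i)$. For $0\le i\le k$, induction gives $\|\xi_i-z_0\|\le i/k$. Indeed, this bound implies $\|p_i-z_0\|\le2\|\xi_i-z_0\|\le2$, so $p_i\in K$ and the next step has length at most $1/k$. By \eqref{eq:prox},
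\[
|\xi_{i+1}|_S^2\le\|\xi_i-p_i+hF(p_i)\|^2\le|\xi_i|_S^2+k^{-2}.
\]
Therefore $\|\xi_i-p_i\|=|\xi_i|_S\le k^{-1/2}$ for $0\le i\le k$.

For $t\in[0,\tau]$, define
\[
\pi_k(t):=p_{\lfloor t/h\rfloor},\qquad
y_k(t):=z_0+\int_0^tF(\pi_k(s))\,ds.
\]
The curve $y_k$ is $M$-Lipschitz and $y_k(ih)=\xi_i$, so $\|y_k(t)-\pi_k(t)\|\le k^{-1}+k^{-1/2}$. By Arzel\`a--Ascoli, along a subsequence $y_k$ and $\pi_k$ converge uniformly to the same continuous curve $y$, which lies in $K$. As $F$ is uniformly continuous on $K$, we obtain $y(t)=z_0+\int_0^tF(y(s))\,ds$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{bhat} S.~P. Bhat and D.~S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems \& Control Letters}, vol.~39, no.~1, pp.~63--70, 2000.

\bibitem{mst1} C.~G. Mayhew, R.~G. Sanfelice, and A.~R. Teel, ``Synergistic Lyapunov functions and backstepping hybrid feedbacks,'' in \emph{Proc. American Control Conference}, 2011, pp.~3203--3208.

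\bibitem{mst2} C.~G. Mayhew, R.~G. Sanfelice, and A.~R. Teel, ``Further results on synergistic Lyapunov functions and hybrid feedback design through backstepping,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2011; arXiv:2009.03815.

\bibitem{css} P.~Casau, R.~G. Sanfelice, and C.~Silvestre, ``Robust synergistic hybrid feedback,'' \emph{IEEE Trans. Automatic Control}, vol.~69, pp.~8555--8570, 2024; arXiv:2301.00158.

\bibitem{wt} M.~Wang and A.~Tayebi, ``Hybrid feedback for affine nonlinear systems with application to global obstacle avoidance (extended version),'' arXiv:2305.04104. Journal version: \emph{IEEE Trans. Automatic Control}, 2024, doi:10.1109/TAC.2024.3372463.

\bibitem{gst} R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.

\bibitem{sgt} R.~G. Sanfelice, R.~Goebel, and A.~R. Teel, ``Invariance principles for hybrid systems with connections to detectability and asymptotic stability,'' \emph{IEEE Trans. Automatic Control}, vol.~52, no.~12, pp.~2282--2297, 2007.

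\bibitem{jos} P.~P. Jirwankar, D.~E. Ochoa, and R.~G. Sanfelice, ``Geometric hybrid dynamical systems: Part I -- Modeling and stability,'' arXiv:2609.17687, 2026.

\bibitem{mmg} A.~S. Morse, D.~Q. Mayne, and G.~C. Goodwin, ``Applications of hysteresis switching in parameter adaptive control,'' \emph{IEEE Trans. Automatic Control}, vol.~37, no.~9, pp.~1343--1354, 1992.

\bibitem{kras} N.~N. Krasovskii, \emph{Stability of Motion}. Stanford University Press, 1963.

\bibitem{lasalle} J.~P. LaSalle, ``Some extensions of Liapunov's second method,'' \emph{IRE Trans. Circuit Theory}, vol.~7, no.~4, pp.~520--527, 1960.

\bibitem{rab} P.~H. Rabinowitz, \emph{Minimax Methods in Critical Point Theory with Applications to Differential Equations}. American Mathematical Society, 1986.

\bibitem{nagumo} M.~Nagumo, ``\"Uber die Lage der Integralkurven gew\"ohnlicher Differentialgleichungen,'' \emph{Proc. Physico-Mathematical Society of Japan}, vol.~24, pp.~551--559, 1942.

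\bibitem{clsw} F.~H. Clarke, Yu.~S. Ledyaev, R.~J. Stern, and P.~R. Wolenski, \emph{Nonsmooth Analysis and Control Theory}. Springer, 1998.
\end{thebibliography}
\end{document}
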